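# Nonemptiness and Compactness of Solution Sets for All Coercive Variable Cones: An Exact Criterion for Level-Bounded Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

A multiobjective problem with variable ordering cones is studied on an arbitrary closed subset of $R^n$. The $m$ objectives are assumed continuous, and their maximum is assumed to have bounded sublevel sets. It is proved that the weakly efficient set is nonempty and compact for every admissible coercive cone map if and only if the upper image is convex and, on large sublevel sets, the weak Pareto sets of the subproblems satisfy the KKM lemma. The criterion holds when some weighted sum attains its minimum and every weighted sum has nonsmooth Morse index at least $m-1$ at its nonminimizing points. The bound $m-1$ is sharp. For compact semialgebraic problems with rational data, the criterion is decidable exactly when $m\le 3$.

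## 1. Introduction

When the ordering cone of a multiobjective problem depends on the decision, domination may have cycles. A continuous problem on a compact set may then have no weakly efficient solution. Background on variable orders can be found in [1].

In [2–4], Kazmi, Lee et al., and Ansari and Yao obtained weakly efficient solutions through vector variational-like inequalities. In [5], Guu and Li treated such inequalities on nonconvex sets under generalized pseudomonotonicity. In [6, Theorem 4.1], Wu, Chen, and Zou proved that the solution set under variable cones is nonempty and compact. They assumed a convex feasible set, a coercivity condition, and subinvexity with respect to a kernel $\eta$ that is affine in its first argument. These existence conditions are only sufficient. For a fixed cone more is known: see the characterizations of Deng [7] and of Flores-Bazán and Vera [8], and the nonconvex results of Gutiérrez and López [9] and of Jiao et al. [10]. In a related direction, Chandrasekaran et al. [11] derived hidden convexity on compact spaces from a continuous selection of optimizers of the weighted sums.

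This paper determines, among continuous level-bounded problems, exactly those for which the conclusion of [6, Theorem 4.1] holds for every admissible coercive cone map (Theorem 4.1). The theorem of [6] follows as a special case (Corollary 4.3). We then give a sharp local sufficient condition (Theorem 4.4). It allows saddle points and assumes no kernel, no selection of minimizers, and no convexity or connectedness of the feasible set. We also show that, for compact semialgebraic data, the exact criterion can be tested by an algorithm for up to three objectives, but not for four or more (Theorem 3.6). To our knowledge, these results are new.

## 2. Preliminaries

Unless otherwise stated, $K\subset R^n$ is nonempty and closed, and $f=(f_1,\dots,f_m):K\to R^m$ is continuous. We study
$$\min_{x\in K} f(x).\tag{MOP}$$
Let $M=\{1,\dots,m\}$, $e=(1,\dots,1)$, and $\Delta=\{\lambda\in R^m_+:\langle\lambda,e\rangle=1\}$, with relative boundary $\partial\Delta$. Vector inequalities, minima, and positive and negative parts are componentwise. The closed unit ball and unit sphere of $R^k$ are $B^k$ and $S^{k-1}$. Put
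$$f_\lambda=\langle\lambda,f\rangle,\qquad F=\max_i f_i,\qquad K_r=\{x\in K:F(x)\le r\},\qquad Y=f(K)+R^m_+.$$
The set $Y$ is the *upper image*. We call $f$ *level-bounded* if every $K_r$ is bounded. The individual $f_i$ may still be unbounded below.

*Definition 2.1.* A map $C:K\to2^{R^m}$ is *admissible* if each $C(y)$ is a closed convex cone with $R^m_+\subset C(y)\ne R^m$, and $y\mapsto R^m\setminus(-\operatorname{int}C(y))$ has a closed graph. A point $x$ *dominates* $y$ if $f(x)-f(y)\in-\operatorname{int}C(y)$. The undominated points of $K$ are the *weakly efficient solutions*, and their set is $J(C)$.

These are the cone maps and solutions of [6, Theorem 4.1]. The points dominated by a fixed $x$ form an open subset of $K$, so $J(C)$ is closed. Moreover,
$$R^m_+\cap(-\operatorname{int}C(y))=\emptyset,\qquad -\operatorname{int}C(y)-R^m_+\subset-\operatorname{int}C(y).\tag{2.1}$$
Each continuous $p:K\to R^m_+\setminus\{0\}$ defines an admissible map $C_p(y)=\{v:\langle p(y),v\rangle\ge0\}$.

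*Definition 2.2.* An admissible $C$ is *coercive* if there is $r_0$ such that each $y\in K$ with $F(y)>r_0$ is dominated by some $x\in K$ with $F(x)\le F(y)$. We call (MOP) *universally solvable* if $J(C)$ is nonempty and compact for every admissible coercive $C$.

If $K$ is compact, every admissible map is coercive.

*Definition 2.3.* Let $N\subset K$ be nonempty and compact. For $\emptyset\ne I\subset M$, let
$$E_I=\{x\in N:\text{no }u\in N\text{ satisfies }f_i(u)<f_i(x)\text{ for all }i\in I\}.$$
We say that $f$ has the *KKM property on $N$* if any closed sets $Q_1,\dots,Q_m\subset N$ satisfying $E_I\subset\bigcup_{i\in I}Q_i$ for all $I$ have a common point.

This is the abstract KKM principle (see Park [12]), with the weak Pareto sets $E_I$ in place of the faces of a simplex.

*Remark 2.4.* The sets $E_I$ are nonempty, compact, and increasing in $I$. The KKM property fails if and only if there is a continuous $\lambda:E_M\to\partial\Delta$ with
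$$\min_{i\in I}\lambda_i(x)=0\quad\text{for all }I\text{ and all }x\in E_I.\tag{2.2}$$
Indeed, sets $Q_i$ without a common point give $\lambda_i=d(\cdot,Q_i)/\sum_jd(\cdot,Q_j)$. Conversely, take $Q_i=\lambda_i^{-1}(0)$.

*Definition 2.5.* Let $k\ge1$. A pair $(\lambda,x)\in\Delta\times K$ has *index at least $k$* if there are compact neighborhoods $V$ of $\lambda$ in $\Delta$ and $U$ of $x$ in $K$, and a continuous map $H$ with $H(u,0)=u$, of one of the following kinds:

(i) $H:U\times[0,1]\to K$, and $f_\mu(H(u,s))<f_\mu(u)$ for all $(\mu,u)\in V\times U$ and $s>0$;

(ii) $H:U\times B^k\to K$, and $\xi\mapsto f_\mu(H(u,\xi))$ is strictly concave for all $(\mu,u)\in V\times U$.

*Remark 2.6.* Suppose that, near $x$, the set $K$ is a $C^2$ manifold and $f$ is $C^2$. Then (i) holds if $x$ is not critical for $f_\lambda$, and (ii) holds if $x$ is critical and the Hessian has at least $k$ negative eigenvalues. In both cases $H$ is given by small translations in a chart. The definition itself requires no differentiability.

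The next definition is modeled on the weak slope of Degiovanni and Marzocchi [13]. The idea of moving low-dimensional families past saddles of high index is familiar from Morse index estimates such as those of Lazer and Solimini [14].

*Definition 2.7.* Let $\Psi$ be a continuous real function on a metric space $X$. A point is a *$k$-descent point* if it has a neighborhood $O$ with the following property. For each $\rho>0$ there is $\delta>0$ such that, for each compact $T\subset S^{k-1}$, continuous $\sigma:T\to O$, and $\theta>0$, some homotopy $\sigma_s:T\to X$, $0\le s\le1$, satisfies
$$\sigma_0=\sigma,\qquad d(\sigma_s,\sigma)\le\rho,\qquad \Psi\circ\sigma_s\le\Psi\circ\sigma+\theta,\qquad\Psi\circ\sigma_1\le\Psi\circ\sigma-\delta.$$

**Lemma 2.8.** *Let $U,V$ be as in Definition 2.5. For each $\rho>0$ there is $\delta>0$ such that, for each compact $T\subset S^{k-1}$, continuous $(\mu,u):T\to V\times U$, and $\theta>0$, some homotopy $u_s:T\to K$ with $u_0=u$ satisfies, pointwise on $T$,*
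$$\|u_s-u\|+\|f(u_s)-f(u)\|\le\rho,\qquad f_\mu(u_s)\le f_\mu(u)+\theta,\qquad f_\mu(u_1)\le f_\mu(u)-\delta.$$

*Proof.* Rescale the second argument of $H$ so that $\|H(u,\xi)-u\|+\|f(H(u,\xi))-f(u)\|\le\rho$ everywhere. In case (i), take $u_s=H(u,s)$ and obtain $\delta$ by compactness.

In case (ii), write $q(\xi)=f_\mu(H(u,\xi))-f_\mu(u)$. Strict concavity and compactness give $\delta>0$ with
$$q(\xi)\le2q(\xi/2)-2\delta\quad\text{for all }(\mu,u)\in V\times U,\ \|\xi\|=1.\tag{2.3}$$
We may assume $\theta\le\delta/2$. Let $q_t$ correspond to $(\mu(t),u(t))$, and let $p_t$ be a supergradient of $q_t$ at $0$. For $t'$ near $t$, we have $q_{t'}\le\langle p_t,\cdot\rangle+\theta/2$ on $B^k$. A partition of unity gives a continuous $p:T\to R^k$ with $q_t\le\langle p(t),\cdot\rangle+\theta/2$ for all $t$.

Approximate $p$ by a polynomial map. The image of $S^{k-1}$ under this map is a null set, so a small translation removes all zeros on $T$. We may therefore assume that $p$ never vanishes and $q_t\le\langle p(t),\cdot\rangle+\theta$. Put $\xi=-p/\|p\|$ and $u_s=H(u,s\xi)$. Then $q_t(s\xi(t))\le\theta$, and (2.3) gives $q_t(\xi(t))\le2\theta-2\delta\le-\delta$. □

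**Lemma 2.9.** *Suppose that $P=\{c_1\le\Psi\le c_2\}$ is compact and consists of $k$-descent points. Then every continuous $\sigma:S^{k-1}\to\{\Psi<c_2\}$ is homotopic within $\{\Psi<c_2\}$ to a map into $\{\Psi<c_1+1\}$.*

*Proof.* We may assume $P\ne\emptyset$. Cover $P$ by open balls $B(z_j,\rho_j)$, $j=1,\dots,l$, such that $\overline B(z_j,3\rho_j)$ lies in a neighborhood from Definition 2.7. Put $\rho=\min_j\rho_j/l$, and let $\delta$ be the least of the corresponding constants. Choose continuous $\chi_j:X\to[0,1]$ equal to $1$ on $B(z_j,2\rho_j)$ and to $0$ outside $B(z_j,3\rho_j)$.

Set $\sigma^0=\sigma$ and take $\theta>0$ with $l\theta<\min\{1,\delta/2,c_2-\max\Psi\circ\sigma\}$. Given $\sigma^{j-1}$, apply Definition 2.7 on the preimage of $\overline B(z_j,3\rho_j)$. Run the homotopy at $t$ up to time $\chi_j(\sigma^{j-1}(t))$, and leave all other points fixed. This defines a homotopy to a map $\sigma^j$ within $\{\Psi<c_2\}$.

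If $\sigma(t)\in B(z_j,\rho_j)$, then $\sigma^{j-1}(t)\in B(z_j,2\rho_j)$, so step $j$ lowers $\Psi$ at $t$ by at least $\delta$. Hence
$$\max\Psi\circ\sigma^l\le\max\{c_1,\ \max\Psi\circ\sigma-\delta\}+l\theta.$$
Since $\delta$ does not depend on $\sigma$, finitely many repetitions give the result. □

**Lemma 2.10** (see [15, Theorem 1.1(a)]). *No algorithm decides, given finite simplicial complexes $A\subset X$ and a simplicial map from $A$ to a fixed triangulated $S^2$, whether the map extends continuously to $X$.*

By simplicial approximation and homotopy extension, the target may be taken to be the boundary of a tetrahedron.

## 3. Relationships between (MOP) and Its Subproblems

This section treats compact feasible sets. The sets $E_I$ are formed with $N=K$.

**Theorem 3.1.** *Let $K$ be compact. The following statements are equivalent:*

(i) *(MOP) is universally solvable;*

(ii) *for every continuous $\lambda:K\to\Delta$, some $x\in K$ minimizes $f_{\lambda(x)}$ on $K$;*

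(iii) *for every continuous $g:K\to\operatorname{co}Y$, some $x\in K$ satisfies $f(x)\le g(x)$;*

(iv) *$Y$ is convex and $f$ has the KKM property on $K$.*

*Proof.* (i)⇒(ii). Use the cone map $C_\lambda$.

(ii)⇒(iii). If $g$ violates (iii), then $p=(f-g)^+$ never vanishes, and
$$\langle p(x),g(x)-f(x)\rangle=-\|p(x)\|^2<0.\tag{3.1}$$
Since $g(x)\in\operatorname{co}Y$, some $u\in K$ satisfies $\langle p(x),f(u)-f(x)\rangle<0$. Thus $\lambda=p/\langle p,e\rangle$ violates (ii).

(iii)⇒(i). The set $J(C)$ is compact. If it is empty, there are finitely many points $x_j$ such that the open sets of points dominated by $x_j$ cover $K$. Take a subordinate partition of unity $(\beta_j)$ and put $g(y)=\sum_j\beta_j(y)f(x_j)$. Then $g(y)-f(y)\in-\operatorname{int}C(y)$ for all $y$. By (2.1), this contradicts (iii).

(ii), (iii)⇒(iv). Constant maps in (iii) give $\operatorname{co}Y=Y$. Suppose that sets $Q_i$ as in Definition 2.3 have no common point. Apply (ii) to $\lambda_i=d(\cdot,Q_i)/\sum_jd(\cdot,Q_j)$. The resulting $x$ lies in $E_I$ for $I=\{i:\lambda_i(x)>0\}$. Hence $x\in Q_i$ for some $i\in I$, contradicting $\lambda_i(x)>0$.

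(iv)⇒(iii). Put $Q_i=\{x:f_i(x)\le g_i(x)\}$. For each $x$ there is $u\in K$ with $f(u)\le g(x)$, because $g(x)\in Y$. If $x\notin\bigcup_{i\in I}Q_i$, then $f_i(u)<f_i(x)$ for all $i\in I$, so $x\notin E_I$. The KKM property now gives a point of $\bigcap_iQ_i$. □

Statement (iii) is an order analogue of Holsztyński's universal maps [16].

**Corollary 3.2.** *Let $K$ be compact and $m=2$. Then (MOP) is universally solvable if and only if $Y$ is convex and some connected component of $E_M$ contains a minimizer of $f_1$ and a minimizer of $f_2$.*

*Proof.* Such a component is covered by $Q_1\cup Q_2$ and meets both sets, so they intersect. If there is no such component, the compact space $E_M$ splits into disjoint closed sets containing $E_{\{1\}}$ and $E_{\{2\}}$, respectively. The KKM property then fails. □

*Example 3.3.* The two conditions in (iv) are independent. On $[0,1]$, the map $f(x)=(x,1-x^2)$ has the KKM property, but $Y$ is not convex. On $[0,4]$, interpolate linearly the values $(0,2),(1,1),(2,2),(1,1),(2,0)$ at the integers. Then $Y$ is convex, but $E_M=[0,1]\cup[3,4]$, and the KKM property fails.

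**Theorem 3.4.** *Let $K$ be compact and $m\ge2$. Let $X\subset K$ be closed, with $f(X)=\Delta$ and $f(K\setminus X)\subset\Delta+\operatorname{int}R^m_+$. Put $A=f^{-1}(\partial\Delta)$. Then (MOP) is universally solvable if and only if $f|_A$ has no continuous extension $X\to\partial\Delta$.*

*Proof.* Here $Y=\Delta+R^m_+$ is convex and $E_M=X$. For $I\ne M$, we have $E_I=\{x\in X:\min_{i\in I}f_i(x)=0\}$, because $f\ge0$ and $f$ attains a vertex of $\Delta$ whose coordinates in $I$ vanish. An extension of $f|_A$ therefore satisfies (2.2).

Conversely, let $\lambda$ satisfy (2.2). Then $\lambda_i=0$ wherever $f_i=0$, so the linear homotopy from $\lambda|_A$ to $f|_A$ stays in $\partial\Delta$. By Borsuk's homotopy extension theorem, $f|_A$ extends. Apply Remark 2.4 and Theorem 3.1. □

*Example 3.5.* Let $K$ be the closed unit ball of $\mathbb C^2$, and let $\psi:B^3\to\Delta\subset R^4$ be a homeomorphism. Put $f(z,w)=\psi(2z\bar w,|z|^2-|w|^2)$. This problem is universally solvable, because the Hopf map $S^3\to S^2$ is not null-homotopic. That map is zero on reduced homology, so the criterion detects more than homological nontriviality.

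The undecidability part of the next theorem follows the approach used by Franek and Krčál [17] for robust zeros of equations.

**Theorem 3.6.** *Consider compact $K$ and continuous $f$, both given by semialgebraic formulas with rational coefficients, with $n$ part of the input. Universal solvability is decidable for $m\le3$. It is undecidable for each fixed $m\ge4$, even if $K$ is a simplex and $f$ is piecewise affine.*

*Proof.* Repeating an objective does not affect Theorem 3.1(ii). It suffices to treat $m=3$ and $m=4$.

Let $m=3$. Quantifier elimination over the reals is effective, and so is triangulation of a compact semialgebraic set compatibly with finitely many semialgebraic subsets [18]. We can thus decide whether $Y$ is convex, and triangulate $E_M$ with every $E_I$ a subcomplex. For a closed simplex $\tau$, put
$$L_\tau=\{\lambda\in\partial\Delta:\min_{i\in I}\lambda_i=0\text{ whenever }\tau\subset E_I\}.$$
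This is a subcomplex of $\partial\Delta$, increasing in $\tau$. Condition (2.2) says that $\lambda(\tau)\subset L_\tau$ for all $\tau$.

Identify $\partial\Delta$ with $R/3\mathbb Z$, with vertices at the integers. We claim that such a $\lambda$ exists if and only if there are labels $c_v\in(\mathbb Z/3\mathbb Z)\cap L_v$ on vertices and integers $n_{vw}=-n_{wv}$ on oriented edges such that

(a) $n_{vw}\equiv c_w-c_v\pmod 3$;

(b) $n_{uv}+n_{vw}+n_{wu}=0$ on each triangle;

(c) the path $s\mapsto c_v+sn_{vw}$, $0\le s\le1$, lies in $L_{vw}$.

Given $\lambda$, lift it on each simplex to a real function $\ell$. Put $c_v=\lfloor\ell(v)\rfloor\bmod3$ and $n_{vw}=\lfloor\ell(w)\rfloor-\lfloor\ell(v)\rfloor$. These data do not depend on the lifts. They satisfy the conditions, since a subcomplex containing the class of $s$ contains the image of $[\lfloor s\rfloor,s]$.

Conversely, set $\lambda(\sum t_jv_j)=c_{v_0}+\sum_{j\ge1}t_jn_{v_0v_j}$ on each simplex. By (a) and (b), these definitions are consistent. The image of a simplex $\tau$ is the union of the images of its vertices and edges, so it lies in $L_\tau$. This proves the claim.

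Condition (c) is vacuous if $L_{vw}=\partial\Delta$, and otherwise leaves finitely many explicit choices. Thus finitely many systems of linear equations over $\mathbb Z$ must be tested, which is decidable.

Let $m=4$, and take an instance $\varphi:A\to\partial\Delta$, $A\subset X$, of Lemma 2.10. Add four disjoint tetrahedra to $X$. Add one facet of each to $A$, and map these isomorphically onto the four facets of $\Delta$. Extendability is unchanged.

Regard $X$ as a subcomplex of the standard simplex $K$ on its vertices. Define $f$ affinely on the simplices of the barycentric subdivision of $K$, with vertex values $\varphi(v)$ for $v\in A$, $e/4$ for $v\in X\setminus A$, and $e$ for $v\notin X$. The added tetrahedra ensure $f(X)=\Delta$. Also $f^{-1}(\partial\Delta)=A$, $f|_A=\varphi$, and $f(K\setminus X)\subset\Delta+\operatorname{int}R^4_+$. By Theorem 3.4, (MOP) is universally solvable exactly when $\varphi$ does not extend. □

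## 4. Existence and Compactness of Weakly Efficient Solutions for (MOP)

We now allow unbounded feasible sets. The exact criterion comes first, followed by conditions that imply it.

**Theorem 4.1.** *Let $K\subset R^n$ be nonempty and closed, and let $f:K\to R^m$ be continuous and level-bounded. The following statements are equivalent:*

(i) *$J(C)$ is nonempty and compact for every admissible coercive $C$;*

(ii) *for every bounded continuous $g:K\to\operatorname{co}Y$, some $x\in K$ satisfies $f(x)\le g(x)$;*

(iii) *$Y$ is convex, and $f$ has the KKM property on every nonempty $K_r$;*

(iv) *$Y$ is convex, and $f$ has the KKM property on $K_r$ for arbitrarily large $r$.*

*Proof.* Put $Y_r=\{y\in Y:y\le re\}$. The upper image of $f|_{K_r}$ is $Y_r+R^m_+$, which is convex whenever $Y$ is.

(i)⇒(ii). Suppose that $g$ violates (ii), and put $p=(f-g)^+$. As in (3.1), $J(C_p)=\emptyset$. Fix $x_0\in K$. Since $g$ is bounded, $\|p(y)\|\to\infty$ as $F(y)\to\infty$. Hence
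$$\langle p(y),f(x_0)-f(y)\rangle=\langle p(y),f(x_0)-g(y)\rangle-\|p(y)\|^2<0$$
whenever $F(y)$ is large. Thus $C_p$ is coercive, contradicting (i).

(ii)⇒(iii). Constant maps show that $Y$ is convex. Let $K_r\ne\emptyset$ and let $g:K_r\to Y_r+R^m_+$ be continuous. The map $h=\min\{g,re\}$ takes values in $Y_r$. Extend it to $K$ by Tietze's theorem, and compose with the metric projection onto the compact convex set $\operatorname{co}h(K_r)\subset Y_r$. By (ii), some $x\in K$ satisfies $f(x)\le h(x)\le re$. Then $x\in K_r$ and $f(x)\le g(x)$. Theorem 3.1, applied on $K_r$, gives the KKM property.

(iii)⇒(iv) is immediate.

(iv)⇒(i). Let $C$ be coercive with constant $r_0$, and choose $r>r_0$ as in (iv). By Theorem 3.1, some $y\in K_r$ is dominated by no point of $K_r$. Coercivity forces $F(y)\le r_0$.

Suppose that $x\in K$ dominates $y$. For small $t>0$, convexity of $Y$ gives $u\in K$ with
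$$f(u)\le f(y)+t(f(x)-f(y))\le re.$$
Then $u\in K_r$ dominates $y$ by (2.1), a contradiction. So $y\in J(C)$. Finally, $J(C)$ is a closed subset of the compact set $K_{r_0}$. □

**Corollary 4.2.** *Let $K$ be closed and convex, and let $f$ be continuous and level-bounded with quasiconvex components. Then (MOP) is universally solvable if and only if $Y$ is convex. In particular, it is universally solvable if every $f_i$ is convex.*

*Proof.* Necessity is part of Theorem 4.1. Let $Y$ be convex, and let $g:K\to Y$ be continuous with $g\le re$. On the compact convex set $K_r$, the map $x\mapsto\{u\in K_r:f(u)\le g(x)\}$ has a closed graph and nonempty convex values. Kakutani's theorem gives Theorem 4.1(ii). □

To recover the theorem of [6], let $f$ be defined on $R^n$, let $\eta:R^n\times R^n\to R^n$, and put
$$\partial^\eta f_i(y)=\{\zeta:f_i(x)-f_i(y)\ge\langle\zeta,\eta(x,y)\rangle\text{ for all }x\in R^n\}.$$
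Subinvexity means that these sets are nonempty. Local Lipschitz continuity with respect to $\eta$ means that each point has a neighborhood on which $|f_i(x)-f_i(y)|\le\kappa\|\eta(x,y)\|$ for some $\kappa$.

**Corollary 4.3** (see [6, Theorem 4.1]). *Let $K$ be nonempty and convex, not necessarily closed, and let $C$ be admissible. Assume that*

(i) *$\eta$ is affine in its first argument, and $\eta(y,y)=0$ for $y\in K$;*

(ii) *each $f_i$ is subinvex and locally Lipschitz with respect to $\eta$;*

(iii) *there is a nonempty compact $D\subset K$ such that, for each $y\in K\setminus D$, some $\bar x\in D$ satisfies $(\langle\zeta_i,\eta(\bar x,y)\rangle)_{i\in M}\in-\operatorname{int}C(y)$ for all $\zeta_i\in\partial^\eta f_i(y)$.*

*Then $J(C)$ is nonempty and compact. Moreover, each $f_i$ is continuous and convex on $K$, the map $C$ is coercive, and $f$ is level-bounded if $K$ is closed.*

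*Proof.* For $y\in K$, write $\eta(x,y)=A_y(x-y)$ with $A_y$ linear. By (ii), $f_i$ is continuous at $y$ as a function on $R^n$, and has an ordinary subgradient $A_y^T\zeta$ there. So $f_i$ is convex on $K$.

Take $y,\bar x$ as in (iii), and put $y_t=y+t(\bar x-y)$. Let $p_{i,t}$ be a subgradient of $f_i$ at $y_t$. Since $f_i$ is bounded near $y$, there is a sequence $t\downarrow0$ along which each $p_{i,t}$ converges to a subgradient $p_i$ at $y$. For small $v$, we have $\langle p_i,v\rangle\le\kappa\|A_yv\|$. Thus $p_i\perp\ker A_y$, and $p_i=A_y^T\zeta_i$ with $\zeta_i\in\partial^\eta f_i(y)$. Now
$$\frac{f_i(y_t)-f_i(y)}t\le\langle p_{i,t},\bar x-y\rangle\longrightarrow\langle\zeta_i,\eta(\bar x,y)\rangle.$$
By (iii) and (2.1),
$$y_t\text{ dominates }y\text{ for some }t\in(0,1).\tag{4.1}$$
Since $F$ is convex, $C$ is coercive with $r_0=\max_DF$.

For finite $P\subset K$, Corollary 4.2 gives a solution of the problem restricted to $\operatorname{co}(D\cup P)$. It lies in $D$ by (4.1). Hence the compact sets $\{y\in D:x\text{ does not dominate }y\}$, $x\in K$, have the finite intersection property. Their intersection is $J(C)$.

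Finally, let $K$ be closed and suppose that some $K_r$ is unbounded. It then contains a ray with direction $d\ne0$. By [19, Theorems 8.3 and 8.6], $x+sd\in K$ and $f(x+sd)\le f(x)$ for all $x\in K$ and $s\ge0$. Choose $s$ so that $N=\operatorname{co}D+sd$ misses $D$. By (4.1), each $y\in N$ is dominated by $y_t+tsd=(1-t)y+t(\bar x+sd)\in N$. This contradicts Corollary 4.2 on $N$. □

Thus the hypotheses of [6, Theorem 4.1] force the objectives to be convex. The next theorem replaces convexity by a local condition. Let $\Sigma$ be the set of points that minimize $f_\lambda$ on $K$ for some $\lambda\in\Delta$.

**Theorem 4.4.** *Let $m\ge2$, let $K$ be closed, and let $f$ be continuous and level-bounded. Assume that*

(i) *$\Sigma\ne\emptyset$;*

(ii) *there is a relatively open $G\subset K$ containing $\Sigma$ such that, for each $(\lambda,x)\in\Delta\times G$, either $x$ minimizes $f_\lambda$ on $K$ or $(\lambda,x)$ has index at least $m-1$.*

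*Then $J(C)$ is nonempty and compact for every admissible coercive $C$.*

*Proof.* We verify Theorem 4.1(ii). Let $g:K\to\operatorname{co}Y$ be bounded and continuous. Put $k=m-1$, identify $e^\perp$ isometrically with $R^k$, and let $\pi$ be the orthogonal projection onto $e^\perp$. Choose $\lambda^0\in\Delta$ and a minimizer $x^0$ of $f_{\lambda^0}$.

*Step 1: an auxiliary function.* Let $Z$ be the closed set of all
$$z=(x,y,\lambda,a,v)\in K\times R^m\times\Delta\times R\times B^k\quad\text{with}\quad y\ge f(x),\quad a\le\inf_Kf_\lambda.$$
Define
$$\gamma(z)=\langle\lambda,y\rangle-a,\qquad w(z)=\pi\big(y-\lambda-f(x^0)+\lambda^0\big)+v.$$
The combination $y-\lambda$ is borrowed from Minty's parametrization of monotone graphs [20]. We have $\gamma\ge0$, and $\gamma(z)=0$ implies $x\in\Sigma$. The map
$$b(z)=w(z)+\pi(g(x)-y)$$
is bounded, because $y$ cancels. Fix $\beta\ge1$ with $\|b\|\le\beta$, and put
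$$X=\{z\in Z:\gamma\le1+2\|w\|\},\qquad X_1=\{z\in X:\|w\|\le2\beta+2\}.$$

The set $X_1$ is compact. Indeed, $\pi y$ and $\gamma$ are bounded on it. The inequalities $\langle\lambda,y\rangle\le\gamma+F(x^0)$ and $\langle\lambda^0,y\rangle\ge f_{\lambda^0}(x^0)$ bound the component of $y$ along $e$. So $y$ and $a$ are bounded, and $x$ is bounded because $f(x)\le y$.

Since $\gamma>0$ on the compact set $\{z\in X_1:x\notin G\}$, there is $\gamma_0\in(0,1)$ such that $z\in X_1$ and $\gamma(z)\le\gamma_0$ imply $x\in G$. Take $\varepsilon>0$ with $4(\beta+1)\varepsilon\le\gamma_0^2$, and set
$$\phi(s)=\frac{(\beta+1)s}{s+\varepsilon},\qquad \Psi=\phi(\gamma)-\|w\|,\qquad P=\{z\in X:-\beta-1\le\Psi\le-\tfrac12\}.$$
Then $P$ is a compact subset of $X_1$ on which $w\ne0$.

*Step 2: every point of $P$ is a $k$-descent point of $\Psi$ on $X$.* Where $w\ne0$, define the continuous functions
$$c=\phi'(\gamma)>0,\qquad\nu=w/\|w\|,\qquad\mu=c\lambda-\nu.$$
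Note that $\langle\mu,e\rangle=c$. If $z'$ and $z''$ have the same coordinates $\lambda,a,v$, concavity of $\phi$ and convexity of the norm give
$$\Psi(z'')-\Psi(z')\le\langle\mu(z'),y''-y'\rangle.\tag{4.2}$$
Fix $z\in P$. In Cases 1–3, we move all nearby points $z'$ continuously along short segments on which $\Psi$ decreases at a uniform rate. This suffices for Definition 2.7.

*Case 1: $c(z)<1/4$.* Replace $y'$ by $y'+s(\nu(z')+e)$. Since $0\le\nu+e\le2e$, this increases $\|w\|$ by $s$ and $\gamma$ by at most $2s$, and the point stays in $X$. By (4.2), $\Psi$ decreases by at least $s/2$.

In the remaining cases $c(z)\ge1/4$, so $(\gamma(z)+\varepsilon)^2\le4(\beta+1)\varepsilon\le\gamma_0^2$. Hence $x\in G$ and $\gamma(z)<1$. In particular, $X$ contains a neighborhood of $z$ in $Z$, so small moves need only stay in $Z$.

*Case 2: $\mu_i(z)<0$ for some $i$.* Increase $y_i'$ and use (4.2).

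*Case 3: $\mu(z)\ge0$, and $x$ minimizes $f_{\hat\lambda}$, where $\hat\lambda=\mu(z)/c(z)\in\Delta$.* Put $\hat a=f_{\hat\lambda}(x)$. Move $(y',\lambda',a')$ linearly toward $(f(x'),\hat\lambda,\hat a)$, keeping $x'$ and $v'$ fixed. The point stays in $Z$, since $\lambda\mapsto\inf_Kf_\lambda$ is concave. At $z'=z$ we have $\hat\lambda-\lambda=-\nu/c$, and the initial derivative of $\Psi$ is
$$c\langle\hat\lambda,f(x)-y\rangle+c\big(\langle\hat\lambda,y\rangle-\hat a-\gamma\big)-\frac1c=-c\gamma-\frac1c<0.$$
The formula for $\Psi$ is smooth near $z$, and the direction is continuous in $z'$. So the derivative is uniformly negative for nearby $z'$ and small times.

*Case 4: $\mu(z)\ge0$, and $x$ does not minimize $f_{\hat\lambda}$.* By (ii), $(\hat\lambda,x)$ has neighborhoods $V,U$ as in Definition 2.5. Put $\tau=\langle\mu^+,e\rangle$. Choose a small neighborhood $O$ of $z$ on which $(\mu^+/\tau,x)\in V\times U$ and $0<\tau_0\le\tau\le\tau_1$.

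Let $\rho>0$ be small, and take $\delta$ from Lemma 2.8. Given $\sigma:T\to O$ and $\theta>0$, regard $x,y,\mu,\tau$ as functions on $T$. Apply that lemma to $(\mu^+/\tau,x)$ to obtain a homotopy $x_s$. Set
$$d_s=f(x_s)-f(x),\qquad r_{s,i}=\min\{1,\mu_i^-/\theta\}\,|d_{s,i}|,\qquad y_s=y+d_s+r_s.$$
Since $y_s\ge f(x_s)$, the homotopy $\sigma_s=(x_s,y_s,\lambda,a,v)$ stays in $Z$. It starts at $\sigma$ and moves points by at most $2\rho$.

We have $\langle\mu^+,r_s\rangle=0$ and $-\mu_i^-(d_{s,i}+r_{s,i})\le\theta|d_{s,i}|$. Therefore (4.2) gives
$$\Psi\circ\sigma_s-\Psi\circ\sigma\le\langle\mu^+,d_s\rangle+m\rho\theta.$$
The right side is at most $(\tau_1+m\rho)\theta$ for all $s$, and at most $-\tau_0\delta+m\rho\theta$ for $s=1$. As $\theta$ may be taken arbitrarily small, $z$ is a $k$-descent point.

*Step 3: a degree argument.* For $t\in B^k$, let
$$\sigma(t)=\big(x^0,f(x^0),\lambda^0,f_{\lambda^0}(x^0),t\big)\in X.$$
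Then $w(\sigma(t))=t$ and $\Psi(\sigma(t))=-\|t\|$. By Lemma 2.9, $\sigma|_{S^{k-1}}$ is homotopic within $\{\Psi<-1/2\}$ to a map into $\{\Psi<-\beta\}$. Use this homotopy on the shell $1\le\|t\|\le2$ to extend $\sigma$ to $2B^k$.

The extension satisfies $\Psi\circ\sigma\le0$. The map $w\circ\sigma$ is the identity on $B^k$ and has no zero in the shell, so its Brouwer degree at $0$ is one. On the outer sphere, $\|w\circ\sigma\|>\beta\ge\|b\circ\sigma\|$. Hence $(w-b)\circ\sigma$ also has degree one. We obtain $z\in X$ with $w(z)=b(z)$ and $\Psi(z)\le0$.

At this point $\phi(\gamma)\le\|w\|\le\beta$, so $\gamma\le\beta\varepsilon$. The equality $w=b$ means that $g(x)=y+\alpha e$ for some real $\alpha$. Since $\langle\lambda,\cdot\rangle\ge a$ on $\operatorname{co}Y$,
$$\alpha=\langle\lambda,g(x)-y\rangle\ge-\gamma.$$
Thus $f(x)\le y\le g(x)+\beta\varepsilon e$. As $\varepsilon\downarrow0$, these points $x$ remain in one compact set $K_r$. Any cluster point satisfies $f(x)\le g(x)$. □

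*Remark 4.5.* Assumption (i) is automatic for compact $K$, and it is necessary for the conclusion. Indeed, let $x$ minimize $F$. Then $F(x)e$ is a boundary point of $Y$. If $Y$ is convex, a supporting hyperplane gives $\lambda\in\Delta$ with $f_\lambda(x)\le F(x)\le\inf_Kf_\lambda$.

*Example 4.6.* The bound $m-1$ cannot be lowered, even for coercive polynomials on a linear space. Let $K=e^\perp\subset R^m$ and
$$f_i(x)=x_i+(\|x\|^2-1)^2.$$
Let $x$ be a critical point of $f_\lambda$ on $K$. If $\|x\|\ge1$, then $f_\lambda$ has the same value and gradient at $x$ as its convex minorant $\langle\lambda,\cdot\rangle+((\|\cdot\|^2-1)^+)^2$. So $x$ is a global minimizer. If $\|x\|<1$, the Hessian $4(\|x\|^2-1)\mathrm{Id}+8xx^T$ has at least $m-2$ negative eigenvalues on $K$. Thus the hypotheses of Theorem 4.4 hold with $m-2$ in place of $m-1$, where index at least $0$ means no restriction.

Every unit vector of $K$ lies in $Y$, so $0\in\operatorname{co}Y$. If $f(u)\le0$, summing the coordinates gives $\|u\|=1$. Then $u\le0$ and $\langle u,e\rangle=0$, which is impossible. Hence $Y$ is not convex. The proof of Theorem 4.1 gives an admissible coercive $C$ with $J(C)=\emptyset$.

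*Example 4.7.* Let $K$ be the unit sphere of $\mathbb C^q$, and let $f_i(z)=z^*A_iz$ for Hermitian matrices $A_1,A_2,A_3$. A nonminimizing critical point of $f_\lambda$ is an eigenvector of $\sum\lambda_iA_i$ for an eigenvalue above the least one. The Hessian there is negative definite on the complex line spanned by a lowest eigenvector, so the index is at least $2$. By Theorem 4.4, $J(C)$ is nonempty and compact for every admissible $C$. Here $K$ is not contractible, has Euler characteristic zero, and lacks the fixed point property.

For the last result, $f_i^\circ$ and $T_K$ denote Clarke's directional derivative and tangent cone [21]. Call $K$ a *local Lipschitz retract* if each of its points has a neighborhood $N\subset R^n$ and a Lipschitz map $\varrho:N\to K$ fixing $N\cap K$. Closed convex sets and closed $C^1$ submanifolds are examples. Combining tangent steps with a retraction is a device used by Ben-El-Mechaiekh and Kryszewski [22].

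**Corollary 4.8.** *Let $m\ge2$, let $K$ be a closed local Lipschitz retract, and let $f$ be locally Lipschitz on $R^n$ and level-bounded on $K$. Assume that for all $x,y\in K$ there is $\eta(x,y)\in T_K(y)$ with*
$$f_i(x)-f_i(y)\ge f_i^\circ(y;\eta(x,y)),\qquad i\in M.\tag{4.3}$$
*Then (MOP) is universally solvable. The kernel $\eta$ need not be affine, continuous, or skew-symmetric.*

*Proof.* Near $y\in K$, the norm $\|\varrho(p)-p\|$ is at most a constant times $d(p,K)$. For $v\in T_K(y)$, we have $d(u+sv,K)/s\to0$ as $u\to y$ in $K$ and $s\downarrow0$. Hence
$$\limsup_{K\ni u\to y,\ s\downarrow0}\frac{f_i(\varrho(u+sv))-f_i(u)}s\le f_i^\circ(y;v).\tag{4.4}$$
If $y$ does not minimize $f_\lambda$, then (4.3) gives $v\in T_K(y)$ with $\sum\lambda_if_i^\circ(y;v)<0$. By (4.4), $H(u,s)=\varrho(u+s\kappa v)$ satisfies Definition 2.5(i) for small $\kappa>0$ and small $U,V$.

Now let $y$ minimize $F$. By (4.4), no $v\in T_K(y)$ makes all $f_i^\circ(y;v)$ negative. These functions of $v$ are finite and convex, and $T_K(y)$ is convex. The theorem of the alternative [19, Theorem 21.1] gives $\lambda\in\Delta$ with $\sum\lambda_if_i^\circ(y;\cdot)\ge0$ on $T_K(y)$. By (4.3), $y\in\Sigma$. Theorem 4.4 applies. □

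*Remark 4.9.* Theorem 4.1 replaces the sufficient conditions of [6, Theorem 4.1] by a necessary and sufficient one. Theorem 4.4 and Corollary 4.8 apply to nonconvex problems, which Corollary 4.3 shows to be outside the scope of that theorem. The necessity concerns all admissible coercive cone maps at once: a problem that fails the criterion may still have solutions for a particular cone map.
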